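# Approximating quadratic programming with bound, local and side constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of an arbitrary quadratic form over a bounded set given by centered convex quadratic inequalities and homogeneous linear equations. Suppose that the constraints have width $k$ (for example, treewidth less than $k$), apart from side constraints of total rank $r$. Bound constraints are the case $k=1$, $r=0$. For each $\tau>0$ we give a randomized polynomial-time algorithm whose expected error, relative to the range of the objective, is at most $1-1/\alpha$, where $\alpha=(2+\tau)\ln(r+1)+C_\tau k\ln(k+1)$. The numbers of variables and of constraints do not appear. As a bound on the semi-definite relaxation, the coefficient 2 is best possible, and the term in $k$ is best possible up to a factor $O(\ln(k+1))$.

**Key words.** Quadratic programming, semi-definite relaxation, treewidth, approximation algorithm

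## 1 Introduction

The subject of this paper is the quadratic programming problem

$$\text{(QP)}\qquad \begin{array}{rll}\bar q:=&\text{Maximize}& q(x):=x^TQx\\ &\text{Subject to}& x^TA_ix\le 1,\ i=1,\dots,m,\quad Bx=0,\end{array}$$

where $Q\in\Re^{n\times n}$ is symmetric, each $A_i\succeq0$, and the feasible set $K$ is bounded. Let $\underline q$ be the minimum of $q$ on $K$. A point $x\in K$ is an $\epsilon$-maximizer if $\bar q-q(x)\le\epsilon(\bar q-\underline q)$.

For the bound constraints $x_j^2\le1$, Ye [16], building on Nesterov [12], obtained $\epsilon=4/7$ for every $n$. The division by the range matters here: even on a box, the ratio of the relaxation value to $\bar q$ can be of order $\ln n$ [1]. For general (QP), Nemirovski, Roos and Terlaky [11] give $\epsilon=1-1/O(\ln m)$.

So $n$ bound constraints cost a constant when they stand alone. If we add a single dense constraint, or rate limits $|x_{j+1}-x_j|\le b_j$, the general estimate charges $\ln n$ for them. We ask which constraints really have to be counted.

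**Definition.** A family of matrices $A_i$ has *width at most $k$* if there are subspaces $L_v\subseteq\Re^n$ of dimension at most $k$, indexed by the nodes of a finite rooted tree, such that

1. the range of each $A_i$ lies in some $L_v$;
2. the nodes can be listed, parents before children, so that for each $v$ with parent $v^-$, the intersection of $L_v$ with the sum of all earlier subspaces lies in $L_{v^-}$.

Problem (QP) has *type $(k,r)$*, with $k\ge1$ and $r\ge0$, if some subfamily $(A_i)_{i\in\mathcal C}$ has width at most $k$ and $\operatorname{rank}B+\sum_{i\notin\mathcal C}\operatorname{rank}A_i\le r$.

Bound constraints have width 1. Join two variables when they occur in a common constraint; if this graph has treewidth $w$, the bags of a tree decomposition show that the width is at most $w+1$. Stagewise constraints on the state and input of a linear dynamical system have width at most the state dimension plus the input dimension, whatever the horizon. A linear term in $q$ can be homogenized as in [16] without changing the type.

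We show that a problem of type $(k,r)$ admits, in expectation,

$$\epsilon=1-\frac1\alpha,\qquad \alpha=(2+\tau)\ln(r+1)+C_\tau k\ln(k+1). \tag{1}$$

The same $\alpha$ bounds the ratio between the range of the relaxation and $\bar q-\underline q$. This ratio can be $(2-o(1))\ln r$, and it can be arbitrarily close to $k$. We do not know whether the factor $\ln(k+1)$ is needed.

Treewidth is usually used in quadratic programming through a graph that records the terms of the objective; see Del Pia and Khajavirad [5]. Here $Q$ may be dense, and the closest earlier work lies in Banach space theory. Bhattiprolu, Lee and Naor [2] relate quadratic maximization over a symmetric body to type and cotype. For a box with $r$ equations and $Q\succeq0$, the order $\ln r$, with an unspecified constant, can be extracted from the work of Kislyakov [10] and Pisier [13] on quotients of $L_1$. Recently, Dilworth, Johnson, Kutzarova, Ostrovskii and Speckhofer [6, 7] proved uniform cotype 2 for transportation cost spaces on diamond graphs, Laakso graphs and a class of series-parallel graphs. These spaces correspond to particular systems of difference constraints of treewidth two. Corollary 1 extends their conclusion to every width.

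Our main tool is a truncation theorem for random solutions of linear recursions on a tree. Truncation is familiar in rounding over a box [4], and truncation inside a subspace goes back to Bourgain [3]. We also use the standard martingale forms of the Doob, Carleson and John–Nirenberg arguments.

## 2 Positive Semi-Definite Relaxation

The relaxation of (QP) is

$$\text{(SDP)}\qquad \begin{array}{rll}\bar s:=&\text{Maximize}&\langle Q,X\rangle\\ &\text{Subject to}&\langle A_i,X\rangle\le1,\ i=1,\dots,m,\quad BX=0,\quad X\succeq0,\end{array}$$

and its dual is

$$\begin{array}{rll}\bar s=&\text{Minimize}&\sum_i y_i\\ &\text{Subject to}&\sum_i y_iA_i\succeq Q\ \text{ on }\ker B,\quad y\ge0.\end{array}$$

Both are strictly feasible as problems on $\ker B$, so they have optimal solutions $\bar X$ and $\bar y$. Let $\underline s$ be the minimum of $\langle Q,X\rangle$ over the feasible set of (SDP). Let $y'$ be an optimal dual solution for $-Q$, and put

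$$W=\sum_i(\bar y_i+y_i')A_i .$$

We write $\|x\|_A=(x^TAx)^{1/2}$, and $|x|$ for the Euclidean norm.

**Proposition 1** *We have*

1. $\underline s\le\underline q\le0\le\bar q\le\bar s$;
2. $\sum_i(\bar y_i+y'_i)=\bar s-\underline s$;
3. $|x^TQx'|\le\|x\|_W\|x'\|_W$ *for all $x,x'\in\ker B$.*

**Proof.** The first statement holds because $0\in K$ and $xx^T$ is feasible for each $x\in K$. The second is strong duality. The third follows from $-W\preceq Q\preceq W$ on $\ker B$. ∎

The algorithm draws a Gaussian vector $\xi$ with mean zero and covariance $\bar X$. It then returns a solution of the convex problem

$$\hat x\in\arg\min\{\|\rho x-\xi\|_W:\ x\in K\}. \tag{2}$$

The scale $\rho$, given in Theorem 2, depends only on $k$, $r$ and $\tau$. The tree is needed only in the analysis. As is customary, we treat convex programs that can be solved to any accuracy in polynomial time as solved exactly.

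On a box, (2) clips the coordinates of $\xi/\rho$. In general the constraints interact, and we must show that repairing the few violated ones disturbs the others very little.

## 3 Truncation on a Tree

For nodes of a finite rooted tree $T$, write $u\le v$ if $u$ is $v$ or an ancestor of $v$. A *subtree* $S$ is a connected set of nodes. Its top node is denoted by $o$, and $S_v=\{u\in S:u\ge v\}$.

A *system of dimension $k$* assigns to each node a $k$-dimensional Euclidean space $H_v$. To each node other than the root it also assigns a linear map $M_v:H_{v^-}\to H_v$ of norm at most 1, and a subspace $U_v\subseteq H_v$ orthogonal to the range of $M_v$.

A *trajectory* on $S$ is a family of vectors $h_v\in H_v$, $v\in S$, whose *inputs* $h_v-M_vh_{v^-}$ lie in $U_v$ for all $v\ne o$. It is *free* if all inputs vanish. Norms do not increase along a free trajectory. Put $\|h\|_\infty=\max_v|h_v|$.

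Fix an integer $N\ge\max\{k,2\}$ and set

$$\beta=\frac1{100N},\qquad\gamma=\beta^4,\qquad\theta=\frac\gamma4,\qquad\kappa=\frac{\beta^4\theta^2}{12}.$$

The notation $a\lesssim b$ means $a\le N^cb$ for an absolute constant $c$. We prove the following statement for $j=0,\dots,k$, with $D_0=1$ and $1\le D_j\lesssim D_{j-1}$.

> $(P_j)$ Let $z$ be a random trajectory of a system of dimension $j$, let $R\in[0,1]$ be a random variable, and let $\eta\ge4^{-N}$. Suppose that $\mathrm E(|z_v|-R)_+^2\le\eta$ for all $v$. Then there is a random trajectory $f$ with $|f_v|^2\le R^2+50j\beta$ and $\mathrm E|f_v-z_v|^2\le D_j\eta$ for all $v$.

Statement $(P_0)$ is trivial. Assume $(P_{j-1})$, fix a system and $z,R,\eta$ as in $(P_j)$, and put

$$R_0=\big(R^2+50(j-1)\beta+13\beta\big)^{1/2}\le\sqrt{3/2},\qquad R_1=R_0+\beta .$$

Let $\nu$ be positive weights on a subtree $S$. Call $(S,\nu)$ *damped* if for every $d\in H_o$ there is a trajectory $h$ on $S$ with

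$$h_o=d,\qquad\|h\|_\infty\le2|d|,\qquad\sum_{v\in S}\nu_v|h_v|\le(1-\theta)\,\nu(S)\,|d|. \tag{3}$$

The induction rests on a dichotomy. On an undamped subtree, one coordinate of every bounded trajectory is almost constant along most paths, so the dimension can be lowered (Lemmas 1 and 2). On a damped subtree, errors inherited from above can be reduced (Lemma 3).

**Lemma 1** *Suppose that $(S,\nu)$ is not damped. Then there are a nonrandom subtree $G\ni o$ with $\nu(S\setminus G)\le\nu(S)/2$, a random trajectory $h$ on $S$ with $h_o=0$, and random variables $Y_t\ge0$, $t\in S$, such that*

1. *$|z_v+h_v|\le R_0+Y_t$ if $v\le t$ and $v\in G$;*
2. *$|h_v|\le Y_t$ if $v\le t$, and $v=t$ or $v\in S\setminus G$;*
3. $\sum_t\nu_t\,\mathrm EY_t^2\lesssim D_{j-1}\eta\,\nu(S)$.

**Proof.** Normalize $\nu(S)=1$. Let $d$ be a unit vector for which (3) has no solution, and let $p$ be the free trajectory with $p_o=d$.

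*Step 1: a martingale.* Every trajectory $h$ with $h_o=d$ satisfies

$$\sum_v\nu_v|h_v|+\theta\|h\|_\infty\ge1 .$$

If $\|h\|_\infty\le2$, this follows from the failure of (3). Otherwise apply that failure to $(1-s)p+sh$ with $s=1/(\|h\|_\infty-1)$.

The left side is a norm on all families $(h_v)$. By the Hahn–Banach theorem, there are vectors $\psi_v\in H_v$ and weights $w_v\ge\max\{\nu_v,|\psi_v|\}$, with $w(S)\le1+\theta$, such that

$$\sum_v\langle\psi_v,h_v\rangle=\langle d,h_o\rangle\quad\text{for every trajectory with }h_o\in\Re d. \tag{4}$$

Define $\zeta_v$ from the leaves upward by

$$w(S_v)\zeta_v=\psi_v+\sum_{c}w(S_c)M_c^T\zeta_c ,$$

where $c$ runs over the children of $v$ in $S$. Then $|\zeta_v|\le1$, and every free trajectory $y$ on $S_v$ satisfies

$$w(S_v)\langle\zeta_v,y_v\rangle=\sum_{u\in S_v}\langle\psi_u,y_u\rangle .$$

If $v\ne o$ and $y_v\in U_v$, then $y$ extends by zero to a trajectory on $S$. Thus (4) gives $\zeta_v\perp U_v$.

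Choose a node $t$ with probability $w_t/w(S)$, independently of everything else, and walk from $o$ to $t$. Let $\mathrm E_t$ and $\Pr_t$ refer to this choice alone. At a node $v$ of the walk, put $\zeta_v^+=\psi_v/w_v$ if the walk ends there, and $\zeta^+_v=M_c^T\zeta_c$ if it moves to $c$. Given that the walk reaches $v$, this vector has mean $\zeta_v$. Let $\sigma_v$ be the conditional mean of $|\zeta_v^+-\zeta_v|^2$. Induction from the leaves gives

$$\mathrm E_t\Big[\sum_{v\le u\le t}\sigma_u\ \Big|\ t\ge v\Big]\le1-|\zeta_v|^2 . \tag{5}$$

For any family $y=(y_v)$, put

$$I_v(y)=\sum_{o<u\le v}\langle M_u^T\zeta_u-\zeta_{u^-},\,y_{u^-}\rangle .$$

If $y$ is a trajectory, then $I_v(y)=\langle\zeta_v,y_v\rangle-\langle\zeta_o,y_o\rangle$. In general, the $I_v(y)$ along the walk are partial sums of the martingale differences $\langle\zeta_u^+-\zeta_u,y_u\rangle$. Doob's inequality gives

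$$\mathrm E_t\Big[\max_{v\le u\le t}(I_u(y)-I_v(y))^2\ \Big|\ t\ge v\Big]\le4\,\mathrm E_t\Big[\sum_{v\le u\le t}\sigma_u|y_u|^2\ \Big|\ t\ge v\Big]. \tag{6}$$

Let $G_0$ consist of the nodes $v$ such that $\langle\zeta_u,p_u\rangle\ge1-\gamma$ whenever $o\le u\le v$. The numbers $w_u-\langle\psi_u,p_u\rangle$ are nonnegative, and by (4) their sum is at most $\theta$. Their sum over $S_v$ is $w(S_v)(1-\langle\zeta_v,p_v\rangle)$. Summing over the topmost nodes outside $G_0$ gives $w(S\setminus G_0)\le\theta/\gamma=1/4$. In particular $o\in G_0$. For $v\in G_0$, the right side of (5) is at most $2\gamma$.

*Step 2: one coordinate is almost constant.* Let $\bar z_v$ be the point nearest to $z_v$ in the ball of radius $R$, and let $e_v=|z_v-\bar z_v|$. Thus $\mathrm Ee_v^2\le\eta$.

For $u\in G_0\setminus\{o\}$, both $M_u^T\zeta_u$ and $\zeta_{u^-}$ lie in the unit ball and have inner product at least $1-\gamma$ with $p_{u^-}$. Both are therefore within $\sqrt{2\gamma}$ of $p_{u^-}$. Hence, inside $G_0$, each increment of $I(\bar z)$ has size at most $3\beta^2$.

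By (5) and (6), starting from any node of $G_0$, the process $I(\bar z)$ moves by more than $6\beta^2$ with probability at most $8/36<1/4$. Restarting after each such move shows that $J_t=\max\{|I_v(\bar z)|:v\in G_0,\ v\le t\}$ satisfies

$$\Pr\nolimits_t(J_t>9\beta^2i)\le4^{-i},\qquad i=1,2,\dots$$

Since $9\beta^2N\le\beta$,

$$\mathrm E_t(J_t-\beta)_+^2\le\sum_{i\ge N}(9\beta^2)^2(i+1-N)^24^{-i}\le4^{-N}\le\eta .$$

Put $a=\langle\zeta_o,\bar z_o\rangle$, so that $|a|\le R$, and put

$$\Delta_v=(|\langle\zeta_v,z_v\rangle-a|-\beta)_+,\qquad\Delta_t^*=\max\{\Delta_v:v\in G_0,\ v\le t\}.$$

We have

$$\langle\zeta_v,z_v\rangle-a=I_v(\bar z)+I_v(z-\bar z)+\langle\zeta_o,z_o-\bar z_o\rangle .$$

Using (5) and (6) for the middle term, we get $\mathrm E\,\mathrm E_t(\Delta_t^*)^2\le9\eta$.

Let $G$ consist of the $v\in G_0$ such that $\mathrm E\Delta_u^2\le40\eta$ whenever $o\le u\le v$. The subtrees $S_u$ at the topmost nodes $u$ of $G_0\setminus G$ have total weight at most $9w(S)/40\le1/4$. Hence $\nu(S\setminus G)\le w(S\setminus G)\le1/2$, and $o\in G$.

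*Step 3: lowering the dimension.* For $v\in G$, let $\hat p_v=p_v/|p_v|$ and let $P_v$ be the orthogonal projection onto $p_v^\perp$. Then $\langle\zeta_v,\hat p_v\rangle\ge1-\gamma$ and $|\zeta_v-\hat p_v|\le\beta$. Consequently, for $y\in H_v$,

$$|\langle\hat p_v,y\rangle|\le\frac{|\langle\zeta_v,y\rangle|+\beta|P_vy|}{1-\gamma},\qquad|y|\le2|\langle\zeta_v,y\rangle|+2|P_vy| . \tag{7}$$

Since $p_v=M_vp_{v^-}$, the spaces $p_v^\perp$, the maps $P_vM_v$ and the same subspaces $U_v$ form a system of dimension $j-1$ on $G$. The family $(P_vz_v)$ is a trajectory of this system.

We have $|\langle\hat p_v,\bar z_v\rangle-a|\le2\beta+e_v+\Delta_v$, and so

$$|P_v\bar z_v|^2\le R^2-a^2+4\beta+2(e_v+\Delta_v).$$

Define $R'\ge\beta$ by $R'^2=\min\{1,R^2-a^2+4\beta\}$. Then $(|P_vz_v|-R')_+\le2(e_v+\Delta_v)/\beta$. On $G$, the second moment of this quantity is at most $400\eta/\beta^2$. By $(P_{j-1})$, the smaller system has a random trajectory $f'$ with

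$$|f'_v|^2\le R'^2+50(j-1)\beta,\qquad\mathrm E|f'_v-P_vz_v|^2\le\eta':=400D_{j-1}\eta/\beta^2 .$$

*Step 4: lifting.* Let $\tilde h$ be the trajectory of the original system on $S$ that has the initial value and inputs of $(f'_v-P_vz_v)$ on $G$, and zero inputs elsewhere. Then $P_v\tilde h_v=f'_v-P_vz_v$ on $G$, and $\mathrm E|\tilde h_o|^2\le\eta'$. Put

$$Z_t=\max\{|\langle\zeta_v,\tilde h_v\rangle|:v\in G,\ v\le t\}.$$

For $s>0$, apply (5) at the first node of the walk in $G$ where $\langle\zeta_v,\tilde h_v\rangle^2>s$, and integrate over $s$. This gives

$$\mathrm E_t\sum_{v\in G,\,v\le t}\sigma_v\langle\zeta_v,\tilde h_v\rangle^2\le2\gamma\,\mathrm E_tZ_t^2 .$$

Now apply (6) to the family equal to $\tilde h$ on $G$ and to zero elsewhere, and use (7):

$$\mathrm E_tZ_t^2\le2|\tilde h_o|^2+128\gamma\,\mathrm E_tZ_t^2+64\,\mathrm E_t\sum_{v\in G,\,v\le t}\sigma_v|P_v\tilde h_v|^2 .$$

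Absorbing the middle term and taking expectations, we find $\mathrm E\,\mathrm E_tZ_t^2\le3\eta'$.

Let $v\in G$, $v\le t$, and $y=z_v+\tilde h_v$. Then $P_vy=f_v'$, and (7) gives

$$|\langle\hat p_v,y\rangle|\le|a|+4\beta+2(\Delta_t^*+Z_t).$$

Since $(|a|+4\beta)^2\le a^2+9\beta$, we have $(|a|+4\beta)^2+|f_v'|^2\le R_0^2$. Therefore $|y|\le R_0+2(\Delta_t^*+Z_t)$.

Finally, let $h$ be $\tilde h$ minus the free trajectory starting at $\tilde h_o$. Let $l$ be the last node of $G$ on the path to $t$, and put

$$Y_t=2\Delta_t^*+2Z_t+2|P_l\tilde h_l|+|\tilde h_o| .$$

The first statement follows from the bound on $|y|$. The second follows from (7) at $l$, since $\tilde h$ is free on the path from $l$ to $t$. The third follows from the moment bounds above, since $\nu_t\le w_t$ and $w(S)\le2$. ∎

**Lemma 2** *Suppose that $(S_v,\nu)$ is not damped for any $v\in S\setminus\{o\}$. Then there is a random trajectory $\tilde z$ on $S$ with $\|\tilde z\|_\infty\le R_1$ and*

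$$\sum_{v\in S}\nu_v\,\mathrm E|\tilde z_v-z_v|^2\lesssim D_{j-1}\eta\,\nu(S),\qquad\mathrm E|\tilde z_o-z_o|^2\lesssim\eta .$$

**Proof.** Apply Lemma 1 to $S_c$ for each child $c$ of $o$. Remove the resulting sets $G$, apply the lemma to each remaining component, and continue until no node is left. The subtrees used in round $i=0,1,\dots$ are disjoint and have total weight at most $2^{-i}\nu(S)$.

Extend all the resulting $h$ and $Y$ by zero. Each extended $h$ is a trajectory, because it vanishes at its top node. From now on let $h$ and $Y$ denote their sums, with $(|z_o|-R)_+$ added to every $Y_t$. Then

$$|z_v+h_v|\le R_0+Y_t\quad(o\le v\le t),\qquad|h_t|\le Y_t .$$

Minkowski's inequality over the rounds gives $\sum_t\nu_t\mathrm EY_t^2\lesssim D_{j-1}\eta\,\nu(S)$.

Let $\tilde z$ follow $z+h$ on each branch until the first node at which $|z_v+h_v|>R_1$. At that node and below it, use zero inputs; if that node is $o$, take $\tilde z=0$. Then $\|\tilde z\|_\infty\le R_1$.

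If the path to $t$ was stopped, then $Y_t>\beta$ and $|\tilde z_t-z_t|\le R_1+R_0+2Y_t\le4Y_t/\beta$. Otherwise $|\tilde z_t-z_t|\le Y_t$. Both estimates follow, since $Y_o=(|z_o|-R)_+$. ∎

To join such trajectories we use a potential. For vectors with $|b|\le1$ and $|y|<1+3\beta$, put

$$\Phi_1(y,b)=\min_{0\le s\le1}\big\{|y-sb|^2+\beta^4(1-s)^2\big\},\qquad\Phi_2(y)=\frac{\beta^3}{1+3\beta-|y|}.$$

Let $\Phi=\Phi_1$ if $\Phi_1\le\min\{\beta^2,\Phi_2\}$, and $\Phi=\Phi_2$ otherwise. In the first case we shall follow the target $b$. In the second we shall ignore it and move away from the boundary. Since $\Phi_2\ge\beta^3/2$, the definitions give

$$\Phi\le\Phi_2,\qquad\Phi\le\Phi_1\ \text{ if }|y|\le1+2\beta,\qquad|y-b|^2\le2\beta^{-4}\Phi(y,b). \tag{8}$$

**Lemma 3** *Let $(S,\nu)$ be damped. Let $\tilde z$ be a trajectory on $S$ with $\|\tilde z\|_\infty\le1$, and let $b_v\in H_v$ satisfy $|b_v|\le1$ and $b_o=\tilde z_o$. For every $y\in H_o$ with $|y|<1+3\beta$ there is a trajectory $f$ with $f_o=y$, $\|f\|_\infty<1+3\beta$, and*

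$$\sum_v\nu_v\Phi(f_v,b_v)\le(1-\kappa)\,\nu(S)\,\Phi(y,b_o)+6\theta^{-2}\sum_v\nu_v|\tilde z_v-b_v|^2 . \tag{9}$$

*If $y=\tilde z_o$, then $f=\tilde z$ satisfies (9) whether or not $(S,\nu)$ is damped.*

**Proof.** The last sentence follows from (8). For the rest, normalize $\nu(S)=1$.

Given $d\ne0$, take $h$ from (3) and put $c_v=|h_v|/|d|-1$. Then $|c_v|\le1$ and $\sum\nu_vc_v\le-\theta$. For $0\le\lambda\le1$, let $h^\lambda$ be $\lambda h$ plus $1-\lambda$ times the free trajectory starting at $d$. Thus

$$h_o^\lambda=d,\qquad|h_v^\lambda|\le(1+\lambda c_v)|d| .$$

For $d=0$ take $h^\lambda=0$.

*Case 1: $\Phi_1(y,b_o)\le\min\{\beta^2,\Phi_2(y)\}$.* Let $s$ attain the minimum in $\Phi_1$, and take $d=y-sb_o$, so that $|d|\le\beta$. Put $f=s\tilde z+h^\theta$. Then $\|f\|_\infty\le1+2\beta$ and $\sum\nu_v|h^\theta_v|^2\le(1-\theta^2)|d|^2$. With $s'=s+\kappa(1-s)$,

$$f_v-s'b_v=h_v^\theta+s(\tilde z_v-b_v)-\kappa(1-s)b_v .$$

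Use (8) and the inequality $|x+x'|^2\le(1+\theta^2/2)|x|^2+3\theta^{-2}|x'|^2$. The left side of (9) is then at most

$$(1-\theta^2/2)|d|^2+6\theta^{-2}\sum_v\nu_v|\tilde z_v-b_v|^2+\big(6\theta^{-2}\kappa^2+\beta^4(1-\kappa)^2\big)(1-s)^2 .$$

This gives (9), because $\kappa\le\theta^2/2$ and $6\theta^{-2}\kappa^2=\beta^4\kappa/2\le\beta^4\kappa(1-\kappa)$.

*Case 2: otherwise.* Now $|y|^2+\beta^4\ge\Phi_1(y,b_o)>\beta^3/2$, so $|y|\ge\beta^2$. Take $d=y$ and $f=h^\lambda$, where $\lambda=\theta(1+3\beta-|y|)/4$. With $c=\theta|y|/4\in[\theta\beta^2/4,\theta/3]$ we have

$$1+3\beta-|f_v|\ge(1+3\beta-|y|)(1-cc_v)>0 .$$

Since $1/(1-x)\le1+x+2x^2$ for $x\le1/2$,

$$\sum_v\nu_v\Phi_2(f_v)\le(1-c\theta+2c^2)\Phi_2(y)\le(1-\theta^2\beta^2/12)\Phi_2(y).$$

Together with (8), this gives (9). ∎

We can now complete the induction.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $N\ge\max\{k,2\}$ be an integer. Let $z$ be a random trajectory of a system of dimension $k$, with $\mathrm E(|z_v|-1)_+^2\le4^{-N}$ for all $v$. Then there is a random trajectory $f$ such that, for all $v$,*

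$$|f_v|^2\le1+k/N,\qquad\mathrm E|f_v-z_v|^2\le N^{Ck}4^{-N}.$$

**Proof.** The theorem follows from $(P_k)$ with $R=1$. It remains to derive $(P_j)$, with $D_j\lesssim D_{j-1}$, from the lemmas.

The random trajectories that obey the norm bound of $(P_j)$ form a convex, weakly compact subset of $L_2$. By the minimax theorem [15] and continuity, it suffices to find, for each positive probability vector $\mu$ on $T$, one such $f$ with

$$\sum_v\mu_v\,\mathrm E|f_v-z_v|^2\lesssim D_{j-1}\eta . \tag{10}$$

We construct $f$ separately for each outcome. Measurability causes no difficulty, since $f$ can afterwards be replaced by the admissible trajectory nearest to $z$ in the $\mu$-weighted norm.

*Blocks.* We process the nodes from the leaves upward, marking some of them and giving each marked node $v$ a weight $\omega_v$. When $v$ is processed, let $S(v)$ consist of $v$ and of those descendants $u$ for which no marked node lies strictly between $v$ and $u$. On $S(v)$, put $\nu_u=\omega_u$ for marked $u\ne v$, and $\nu_u=\mu_u$ otherwise.

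If $(S(v),\nu)$ is damped, or if $v$ is the root, mark $v$, call $S(v)$ a *block*, and put

$$\omega_v=(1-\kappa)\,\nu(S(v)).$$

Each $\mu_u$ occurs as a weight in exactly one block. So does each $\omega_u$, except that of the root. The total weight $\Omega$ of all blocks therefore satisfies $\Omega\le1+(1-\kappa)\Omega$, that is,

$$\Omega\le1/\kappa . \tag{11}$$

Let $u$ be a node of a block $S$ other than its top. If $u$ is unmarked, then $S_u=S(u)$ is not damped. If $u$ is marked, then $S_u=\{u\}$, which is not damped because $j\ge1$. Thus Lemma 2 supplies a trajectory $\tilde z^S$ on every block.

*Joining the blocks.* Let $b_v=\tilde z^S_v$, where $S$ is the block in which $v$ carries the weight $\mu_v$. Put $f=\tilde z^S$ on the root block. Extend $f$ downward, block by block, by Lemma 3 applied to all vectors divided by $R_1$. Then

$$|f_v|^2\le(1+3\beta)^2R_1^2\le(R_0+8\beta)^2\le R_0^2+33\beta\le R^2+50j\beta .$$

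Sum (9) over the blocks. For each marked $v$ other than the root, the term $\omega_v\Phi(f_v/R_1,b_v/R_1)$ occurs once on each side and cancels. At the root this term is zero. By (8),

$$\sum_v\mu_v|f_v-b_v|^2\le12\beta^{-4}\theta^{-2}\sum_S\sum_{v\in S}\nu_v|\tilde z_v^S-b_v|^2 .$$

A term on the right vanishes unless $v$ is the top of another block. In that case $\mathrm E|b_v-z_v|^2\lesssim\eta$ by Lemma 2. Inserting $z_v$ and using Lemma 2 and (11), we see that the right side has expectation $\lesssim D_{j-1}\eta$. Lemma 2 and (11) give the same bound for $\sum_v\mu_v\mathrm E|b_v-z_v|^2$. This proves (10). ∎

## 4 Approximation Analysis

Theorem 1 implies that the Gaussian vector of the relaxation is close to a fixed multiple of $K$.

**Theorem 2** *Let $0<\delta\le1/8$. There is a number $\rho=\rho(k,r,\delta)$ with*

$$\rho^2\le2(1+3\delta)^3\ln(r+1)+C_\delta\,k\ln(k+1)$$

*and the following property. Let (QP) have type $(k,r)$, let $X=V^TV$ be feasible for (SDP), and let $\xi=V^Tg$ with $g$ standard Gaussian. Then there is a random vector $x\in\rho K$ with $\mathrm E\|x-\xi\|_{A_i}^2\le\delta^2$ for all $i$.*

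**Proof.** Put $N=\lceil(1+\delta)\log_4(r+1)+C'k\ln(k+1)\rceil$ and

$$\lambda_0=\sqrt{2N\ln4},\quad\lambda=\sqrt k+\lambda_0,\quad\rho=1+\lambda\sqrt{1+k/N},\quad\delta_0^2=\lambda^2N^{Ck}4^{-N}.$$

As $C'\to\infty$, the ratio $k\ln N/N$ tends to zero uniformly in $k$ and $r$. Also $r+1\le4^{N/(1+\delta)}$. We can therefore choose $C'=C'(\delta)$ so that

$$k\le\delta^2N,\qquad(r+1)\delta_0^2\le\delta^4/100 . \tag{12}$$

Then $\rho\le(1+3\delta)\lambda_0$, which gives the stated bound on $\rho^2$.

*The constraints in $\mathcal C$.* After adding zero rows, $V$ has at least $k$ rows. Choose a $k$-dimensional subspace $H_v\supseteq VL_v$ for each node. Let $M_v$ be the orthogonal projection onto $F_v=V(L_v\cap L_{v^-})$, and let $U_v$ be the orthogonal complement of $F_v$ in $H_v$. This is a system. A family $f$ is a trajectory exactly when, for each $v$, the vectors $f_v$ and $f_{v^-}$ have the same projection onto $F_v$.

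In particular, the projections $z_v$ of $g/\lambda$ onto $H_v$ form a trajectory. Gaussian concentration gives $\Pr(\lambda|z_v|>\sqrt k+s)\le e^{-s^2/2}$, so

$$\mathrm E(|z_v|-1)_+^2\le2\lambda^{-2}e^{-\lambda_0^2/2}\le4^{-N}.$$

Take $f$ from Theorem 1. The linear functionals $a\mapsto\lambda\langle f_v,Va\rangle$ on the spaces $L_v$ agree on each $L_v\cap L_{v^-}$. By the second condition in the definition of width, they have a common extension $a\mapsto a^Tx_0$.

For $i\in\mathcal C$, write $A_i=\sum_la_la_l^T$ with all $a_l$ in one $L_v$. Then $\sum_l|Va_l|^2=\langle A_i,X\rangle\le1$ and $a_l^T\xi=\lambda\langle z_v,Va_l\rangle$. Hence

$$\|x_0\|_{A_i}\le\lambda|f_v|\le\rho-1,\qquad\mathrm E\|x_0-\xi\|_{A_i}^2\le\lambda^2\,\mathrm E|f_v-z_v|^2\le\delta_0^2 . \tag{13}$$

*The side constraints.* Let $L$ be spanned by the rows of $B$ and the ranges of the $A_i$ with $i\notin\mathcal C$. Define seminorms

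$$\|y\|_{\mathcal C}=\max_{i\in\mathcal C}\|y\|_{A_i},\qquad\|y\|_*=\min\{\|c\|_{\mathcal C}:\ c-y\perp L\}.$$

The second is a norm on a quotient space of dimension at most $r$. By John's theorem [9], there are linear functionals $\ell_l$ with $|\ell_l(y)|\le\|y\|_*$, and weights $t_l\ge0$ with $\sum t_l\le r$, such that $\|y\|_*^2\le\sum_lt_l\ell_l(y)^2$.

Since $|\ell_l(y)|\le\|y\|_{\mathcal C}$, the Hahn–Banach theorem gives $\ell_l(y)=\sum_{i\in\mathcal C}\langle u_{li},A_i^{1/2}y\rangle$ with $\sum_i|u_{li}|\le1$. By (13), $\mathrm E\,\ell_l(\xi-x_0)^2\le\delta_0^2$. Thus, if $c$ is the shortest minimizer in the definition of $\|\xi-x_0\|_*$, then

$$x_0+c-\xi\perp L,\qquad\mathrm E\|c\|_{\mathcal C}^2\le r\delta_0^2 .$$

Let $x=x_0+c$ on the event that $\|c\|_{\mathcal C}\le1$ and $\|\xi\|_{A_i}\le\rho$ for all $i\notin\mathcal C$. Let $x=0$ otherwise. Since $B\xi=0$, we have $x\in\rho K$.

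Each $\|\xi\|_{A_i}$ is a 1-Lipschitz function of $g$, with mean at most 1 and fourth moment at most 3. The event therefore fails with probability at most $r\delta_0^2+r4^{-N}\le2r\delta_0^2$. By the Cauchy–Schwarz inequality and (12), for every $i$,

$$\mathrm E\|x-\xi\|_{A_i}^2\le2(r+1)\delta_0^2+(6r\delta_0^2)^{1/2}\le\delta^2 .$$

∎

Before returning to the algorithm, we record the consequence for cotype.

**Corollary 1** *Let (QP) have type $(k,r)$, and put $\|c\|=\max_{x\in K}c^Tx$. There is an absolute constant $C_0$ such that, for any vectors $c_l$ and independent standard Gaussian variables $g_l$,*

$$\Big(\sum_l\|c_l\|^2\Big)^{1/2}\le C_0\sqrt{k\ln(k+1)+\ln(r+1)}\ \ \mathrm E\Big\|\sum_lg_lc_l\Big\| .$$

*In particular, the transportation cost space of a finite connected weighted graph of treewidth $w\ge2$ has Gaussian cotype 2 constant $O(\sqrt{w\ln w})$.*

**Proof.** Let $\Gamma$ be the maximum of $\sum_lc_l^Tx_l$ over all $(x_l)$ such that $\sum_lx_lx_l^T$ is feasible for (SDP). Taking suitable multiples of points of $K$ shows that $\Gamma\ge(\sum\|c_l\|^2)^{1/2}$.

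For a maximizer, apply Theorem 2 to $\xi=\sum g_lx_l$ with $\delta=1/8$. By Bessel's inequality, the vectors $\delta^{-1}\mathrm E[g_l(\xi-x)]$ are admissible in the definition of $\Gamma$. Therefore

$$(1-\delta)\Gamma\le\mathrm E\Big[\Big(\sum_lg_lc_l\Big)^Tx\Big]\le\rho\,\mathrm E\Big\|\sum_lg_lc_l\Big\| .$$

For the last statement, let $K$ be the set of 1-Lipschitz functions that vanish at a fixed vertex. ∎

We now obtain the bound (1).

**Theorem 3** *For every $\tau>0$ there are $\delta$ and $C_\tau$ with the following property. Let (QP) have type $(k,r)$, let $\alpha$ be given by (1), and let $\hat x$ be generated by (2) with $\rho=\rho(k,r,\delta)$. Then*

$$\mathrm Eq(\hat x)-\underline q\ge\frac{\bar s-\underline s}\alpha .$$

*Consequently,*

$$\bar s-\underline s\ \ge\ \bar q-\underline q\ \ge\ \frac{\bar s-\underline s}\alpha\qquad\text{and}\qquad\bar q-\mathrm Eq(\hat x)\le\Big(1-\frac1\alpha\Big)(\bar q-\underline q).$$

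**Proof.** By Proposition 1, Theorem 2 and the optimality of $\hat x$ in (2),

$$\mathrm E\|\xi\|_W^2\le\bar s-\underline s,\qquad\mathrm E\|\rho\hat x-\xi\|_W^2\le\delta^2(\bar s-\underline s).$$

Since $\rho\hat x$ is a projection of $\xi$ onto a convex set containing 0, we have $\|\rho\hat x\|_W\le\|\xi\|_W$. Proposition 1 then gives

$$|q(\rho\hat x)-q(\xi)|=|(\rho\hat x-\xi)^TQ(\rho\hat x+\xi)|\le2\|\rho\hat x-\xi\|_W\|\xi\|_W .$$

As $\mathrm Eq(\xi)=\bar s$, it follows that

$$\rho^2\,\mathrm Eq(\hat x)\ge\bar s-2\delta(\bar s-\underline s).$$

The same argument for $-Q$ yields

$$-\rho^2\underline q\ge-\underline s-2\delta(\bar s-\underline s).$$

The sum of these two inequalities is the first claim, with $\rho^2/(1-4\delta)$ in place of $\alpha$. It remains to choose $\delta$ so that $2(1+3\delta)^3/(1-4\delta)\le2+\tau$. The other claims follow from $\mathrm Eq(\hat x)\le\bar q$ and Proposition 1. ∎

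## 5 Lower Bounds

The following examples use standard constructions. The second is of the kind used in [11], and the form in the third is the collision value of Dinur and Steurer [8]. In all three $Q\succeq0$, so $\underline q=\underline s=0$.

**Proposition 2** *Let $\tau>0$.*

1. *For every $k$, some problem of type $(k,0)$ has $\bar s/\bar q\ge k-\tau$.*
2. *For every sufficiently large $r$, some problem with bound constraints and $r$ constraints of rank one has $\bar s/\bar q\ge(2-\tau)\ln r$.*
3. *There is $c>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to find a $(1-k^{-c})$-maximizer for problems of type $(k,0)$.*

**Proof.** For the first two statements, take $Q=I$, the bound constraints, and constraints $(a_i^Tx)^2\le1$ with unit vectors $a_i$. Since $X=I$ is feasible, $\bar s\ge n$.

For the first, let $n=k$ and let the $a_i$ form a sufficiently fine net of the sphere. Then $\bar q$ is arbitrarily close to 1.

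For the second, fix $s\in(0,1)$. For a unit vector $x$, the cap $\{a:a^Tx\ge s\}$ has measure $\sigma=(1-s^2)^{n/2+o(n)}$. The sphere has a $(1/n)$-net with at most $(3n)^n$ points. Choose $r=\lceil2n\ln(3n)/\sigma\rceil$ vectors $a_i$ at random. With positive probability, every net point $x$ has $\max_ia_i^Tx\ge s$. Then $\bar q\le(s-1/n)^{-2}$, and

$$\frac{\bar s}{\bar q}\ge(1-o(1))\,\frac{2s^2}{-\ln(1-s^2)}\,\ln r .$$

Now take $s$ small. Intermediate values of $r$ are covered by repeating constraints.

For the third, recall that a projection game is a bipartite graph with a map $\phi_{uw}$ on each edge $(u,w)$, from the labels of $u$ to the labels of $w$. Its value is the largest fraction of edges satisfied by a labeling. By the PCP theorem and Raz's theorem [14], there is $c>0$ such that, for large fixed $k$, it is NP-hard to distinguish games with at most $k$ labels and value 1 from those with value less than $k^{-c}$.

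Impose $\sum_a|x_{ua}|\le1$ for each $u$. This takes at most $2^k$ constraints of rank one per vertex, and the width is at most $k$. For a uniformly random edge $(u,w)$, put

$$q(x)=\mathrm E_w\sum_b\Big(\mathrm E_{u|w}\sum_{a:\,\phi_{uw}(a)=b}x_{ua}\Big)^2 .$$

This form is convex and has nonnegative coefficients, so it is maximized at the indicator vector of a labeling of the vertices $u$. There the expressions in parentheses form a probability vector $(p_w(b))_b$, and

$$q=\mathrm E_w\sum_bp_w(b)^2\le\mathrm E_w\max_bp_w(b).$$

Thus $\bar q$ is at most the value of the game, and $\bar q=1$ if that value is 1. A $(1-k^{-c})$-maximizer distinguishes the two cases. ∎
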